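# Logarithmic penalties for singular optimal control problems: strong convergence under a generalized Legendre–Clebsch condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the logarithmic penalty method for control-affine differential equations with bounds on the control, a free final state, a cost convex in the control, and a unique solution. Bonnans and Guilbaud proved that the penalized controls converge strongly under quadratic growth in $L^2$, a hypothesis that excludes singular arcs. We replace it by a weaker pointwise condition, which on singular arcs is the strict generalized Legendre–Clebsch condition of any intrinsic order $q$. No growth condition, strict complementarity or junction structure is needed. For costs affine in the control, a uniform version of this condition and quadratic growth in a norm of order $-q$ give an $L^1$ error estimate. If the optimal control has bounded variation, the error is then $O(\varepsilon^{1/(2q+2)})$, up to logarithms when there are several controls, and this exponent is optimal under our hypotheses. An example shows that the pointwise condition cannot be omitted.

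**Key-words:** Optimal control, logarithmic penalty, interior point methods, shooting algorithms, singular arcs, chattering, error estimates

## 1 Introduction

We are interested in optimal control problems whose state equation is affine in a bounded control:

$$
\left\{\begin{array}{l}
\displaystyle \operatorname*{Min}_u\ F(u):=\int_0^T\ell(y(t),u(t))\,dt+\Phi(y(T)),\\[2mm]
\dot y(t)=A(y(t))+B(y(t))u(t),\quad y(0)=y_0\in\mathbb R^n,\\[1mm]
u\in U_{ad}:=L^\infty(0,T;U).
\end{array}\right.\tag{P}
$$

The set $U=\prod_{i=1}^m[a_i,b_i]$ has finite bounds $a_i<b_i$. Write $z=(y,p)$ for the state and costate, and $H(z,u)=\ell(y,u)+p^T(A(y)+B(y)u)$ for the Hamiltonian. With a control we associate the solution of

$$
\dot y=H_p,\qquad \dot p=-H_y,\qquad y(0)=y_0,\qquad p(T)=\Phi'(y(T)).\tag{1}
$$

An optimal control $u^*$, with associated pair $z^*$, minimizes $H(z^*(t),\cdot)$ over $U$ for almost every $t$. The minimizer is a nonsmooth and possibly set-valued function of $z$, which is an obstacle to shooting. Bonnans and Guilbaud [5] therefore apply shooting to

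$$
\operatorname*{Min}_{u\in U_{ad}}\ F_\varepsilon(u):=F(u)+\varepsilon\int_0^TL(u(t))\,dt,\tag{$P_\varepsilon$}
$$

where $L(u)=\sum_iL_i(u_i)$ and $L_i(u_i)=-\log(u_i-a_i)-\log(b_i-u_i)$. Their main result [5, Theorem 2 and Proposition 4] is that $(P_\varepsilon)$ has continuous solutions $u_\varepsilon$, at distance at least $c\varepsilon$ from the bounds, which converge to $u^*$ in $L^2$. They assume that $u^*$ is the only solution and that, for some $\beta>0$,

$$
F(u)-F(u^*)\ge\beta\|u-u^*\|_2^2\quad\text{for }u\in U_{ad}\text{ near }u^*\text{ in }L^2.\tag{2}
$$

Condition (2) forces the Hamiltonian to have a single minimizer at almost every time, so that convergence of $z$ carries over to the control. On a singular arc this mechanism is lost. There $u_\varepsilon$ is determined by $H_u/\varepsilon$, a quotient of two vanishing quantities, and it might oscillate.

Much of the later work retains strong convexity. This is the case for the function space analysis of Weiser [14], for the expansions and error estimates of Alvarez et al. [1], and for the extension to state constraints by Malisani et al. [12]. Smoothing of bang-bang controls is studied numerically in Bertrand and Epenoy [4], and Silva and Trélat [13] prove strong convergence of another smoothing in the bang-bang case. For chattering controls (see Zelikin and Borisov [15]), Caponigro et al. [6] use a total variation penalty and obtain convergence of trajectories and a rate for the cost.

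The closest work is that of Malisani [10, 11], who removes strong convexity and treats state and mixed constraints. The preprint versions of these papers also state that a subsequence of the controls converges in $L^1$. However, the argument in [11, Section 5.1] uses continuity up to $\varepsilon=0$ of the minimizer of the penalized Hamiltonian, and this fails on singular arcs. Section 4.3 gives a problem, affine in the control, for which no subsequence converges strongly. Some hypothesis on the singular arcs is therefore needed.

We show that the strict generalized Legendre–Clebsch condition, of any intrinsic order, is enough (Theorem 1). It is imposed only at almost every time, and only on components that are off their bounds. The singular set may be any measurable set, and the control may chatter or lie on a bound with a zero multiplier. The theorem contains the result of [5] recalled above.

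Theorem 2 is a quantitative version, for costs affine in the control. It assumes a uniform Legendre–Clebsch condition of order $q$, and (2) with a norm of order $-q$ on the right-hand side. With $\omega$ the $L^1$ modulus of continuity of $u^*$, it gives

$$
\|u_\varepsilon-u^*\|_1\le C|\log r|^{m-1}\big(r+\omega(r)+\sqrt\varepsilon\,r^{-q}\big),\qquad 0<r\le\tfrac12,
$$

again with no assumption on junctions or complementarity. Endpoint and state constraints are not treated.

Section 2 proves local estimates for a linear quadratic model. Section 3 transfers them to nonlinear problems. Section 4 applies the results to tracking without control cost, shows that the exponent $1/(2q+2)$ is optimal, and gives the counterexample.

## 2 Linear quadratic model

### 2.1 The model and some notation

Let $q\ge1$, $\alpha\in\mathbb R^m$, and let $R$ be symmetric positive definite. If we minimize $\frac12\int y^TRy$ subject to $y^{(q)}=u+R^{-1}\alpha$, the switching function $\sigma=H_u$ satisfies

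$$
(-1)^q\sigma^{(2q)}=Ru+\alpha.\tag{3}
$$

For the penalized problem one also has $\sigma+\varepsilon\nabla L(u)=0$. Nonlinear optimality systems will turn out to be locally small perturbations of (3). So we study approximate solutions of (3), without boundary conditions and for more general matrices. A square matrix $R$, not necessarily symmetric, is called *$\kappa$-coercive* if $|R|\le\kappa$ and $\zeta^TR\zeta\ge|\zeta|^2/\kappa$ for all $\zeta$.

We write $\|\cdot\|_s$ for the $L^s$ norm and $c,C$ for positive constants that may change from line to line. The function $L$ is strongly convex, and

$$
L_i'(u_i)-L_i'(\bar u_i)=(u_i-\bar u_i)\left[\frac1{(u_i-a_i)(\bar u_i-a_i)}+\frac1{(b_i-u_i)(b_i-\bar u_i)}\right].\tag{4}
$$

If $\sigma_i+\varepsilon L_i'(u_i)=0$, then

$$
u_i-a_i\le\varepsilon/\sigma_i\ \text{ when }\sigma_i>0,\qquad b_i-u_i\le\varepsilon/|\sigma_i|\ \text{ when }\sigma_i<0.\tag{5}
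$$

We also use a weak form of the Remez inequality. If $E\subset(-1,1)$ has measure at least $1/4$, the coefficients of any polynomial $P$ of degree at most $2q$ are bounded by $C(q)\sup_E|P|$. This follows by interpolation at $2q+1$ well separated points of $E$.

### 2.2 Local estimates for the penalized system

The first lemma says that a switching function which is small on an interval is of order $\varepsilon$ at its centre. The proof combines a Caccioppoli inequality with the dyadic iteration of elliptic regularity theory. Weighted energy estimates of this kind were used by Bernis [3] to prove compactness of supports for higher order equations.

**Lemma 1** *There exists $\delta\in(0,1)$, depending only on $q,m,\kappa$, with the following property. Let $R$ be $\kappa$-coercive, $\bar u\in U$, and $\lambda:=\operatorname{dist}(\bar u,\partial U)>0$. Let $u:(-r,r)\to\operatorname{int}U$ be such that $x:=\varepsilon(\nabla L(\bar u)-\nabla L(u))$ belongs to $W^{2q,\infty}$ and*

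$$
(-1)^qx^{(2q)}=R(u-\bar u)+e.\tag{6}
$$

*Assume that, for some $\eta\le\delta\lambda$, we have $\|x\|_\infty\le\eta r^{2q}$ and $\int_{-\rho}^\rho|e|\le\eta\rho$ for all $\rho\le r$. Then $|x(0)|\le\eta\varepsilon/(\delta\lambda^2)$.*

**Proof.** By (4), $x_i$ has the sign of $\bar u_i-u_i$, and $|u_i-\bar u_i|\le\lambda/2$ implies $|x_i|\le4\varepsilon\lambda^{-2}|u_i-\bar u_i|$. Thus $|u_i-\bar u_i|\ge\min(\lambda/2,\lambda^2|x_i|/(4\varepsilon))$, and

$$
x\cdot(\bar u-u)\ge\frac{\lambda^2|x|^2}{4(\varepsilon+\lambda|x|)}.\tag{7}
$$

We claim that the inequality

$$
\sup_{|t|<\rho}|x(t)|\le\eta\rho^{2q}\tag{8}
$$

passes from $\rho\le r$ to $\rho/2$ as long as $\varepsilon\le\delta\lambda^2\rho^{2q}$. It then holds for the first $\rho=2^{-j}r$, $j\ge0$, such that $\delta\lambda^2\rho^{2q}<\varepsilon$, and this gives the lemma.

To prove the claim, set $X(s)=\rho^{-2q}x(\rho s)$ for $|s|<1$, and evaluate $u$ and $e$ at $\rho s$. Then $X$ satisfies (6), $|X|\le\eta$ and $\|e\|_1\le\eta$. Since $\varepsilon+\lambda|x|\le2\delta\lambda^2\rho^{2q}$, (7) gives $X\cdot(\bar u-u)\ge|X|^2/(8\delta)$.

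Put $\chi(s)=1-s^2$ and $E_j=\int_{-1}^1\chi^{2j}|X^{(j)}|^2$. An integration by parts shows that
$$
E_j\le CE_{j-1}^{1/2}\big(E_j^{1/2}+E_{j+1}^{1/2}\big),\qquad 1\le j<q.
$$
By Young's inequality and induction, $E_j\le\gamma E_q+C_\gamma E_0$ for all $j<q$ and $\gamma>0$.

Multiply (6) by $R^{-1}$, take the scalar product with $\chi^{2q}X$, and integrate by parts $q$ times:

$$
\int(\chi^{2q}X)^{(q)}\cdot R^{-1}X^{(q)}+\int\chi^{2q}X\cdot(\bar u-u)=\int\chi^{2q}X\cdot R^{-1}e\le C\eta^2 .
$$

The derivative of order $q-j$ of $\chi^{2q}$ is $O(\chi^{q+j})$. The first integral is therefore at least $cE_q-CE_q^{1/2}\sum_{j<q}E_j^{1/2}\ge\frac c2E_q-CE_0$. As $E_0\le2\eta^2$, we obtain

$$
E_q+\delta^{-1}\int\chi^{2q}|X|^2\le C\eta^2 .
$$

On $(-\frac12,\frac12)$ this gives $\|X\|_2\le C\delta^{1/2}\eta$ and $\|X\|_{H^1}\le C\eta$, hence $\|X\|_\infty^2\le C\|X\|_2\|X\|_{H^1}\le C\delta^{1/2}\eta^2$. The constant does not depend on $\delta$. The claim follows once $C\delta^{1/2}\le2^{-4q}$. ■

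We now compare a penalized solution with an unpenalized one. In part (i) below, the constant does not depend on the distance to the bounds. This is what lets us do without strict complementarity.

**Proposition 1** *Let $\varepsilon,\eta>0$, $\alpha\in\mathbb R^m$, $\bar u\in U$ and $K=\{i;\ a_i<\bar u_i<b_i\}$. Assume that $|R|\le\kappa$ and, if $K\neq\emptyset$, that the submatrix $R_{KK}$ is $\kappa$-coercive. Let $\sigma,\sigma^*\in W^{2q,\infty}(-1,1;\mathbb R^m)$ and $u,u^*\in L^\infty(-1,1;U)$ satisfy*

$$
\sigma+\varepsilon\nabla L(u)=0,\qquad \sigma_i^*=0\ \text{ a.e. on }\{a_i<u_i^*<b_i\},\tag{9}
$$

$$
\|(-1)^q\sigma^{(2q)}-Ru-\alpha\|_\infty\le\eta,\qquad\|(-1)^q(\sigma^*)^{(2q)}-Ru^*-\alpha\|_\infty\le\eta,\tag{10}
$$

$$
\varepsilon\le\eta^2,\qquad\|u^*-\bar u\|_1\le\eta,\qquad u-u^*=w^{(q)}\ \text{ for some }w\text{ with }\|w\|_2\le\eta.\tag{11}
$$

*Then, with $C$ depending only on $q,\kappa,U$:*

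(i) $\displaystyle\int_{|t|<4^{-m}}|u-\bar u|\,dt\le C\eta\,\big(1+\log^+(1/\eta)\big)^{m-1}$.

(ii) *If $\lambda=\operatorname{dist}(\bar u,\partial U)>0$, then $|u(0)-\bar u|\le C\eta/\lambda^2$.*

**Proof.** Let $\lambda_i$ be the distance from $\bar u_i$ to $\{a_i,b_i\}$. After permuting and reflecting coordinates, we may assume that $\lambda_1\le\dots\le\lambda_m$ and $\lambda_i=\bar u_i-a_i$. By (11), for $\chi\in C_c^\infty(-1,1)$,

$$
\Big|\int\chi\,(u-\bar u)\Big|\le\big(\|\chi^{(q)}\|_2+\|\chi\|_\infty\big)\eta.\tag{12}
$$

When $\chi\ge0$, it follows that

$$
\int\chi\,|u_i-\bar u_i|\le C_\chi\eta+2\int\chi\,(\bar u_i-u_i)_+,\qquad\text{where }(\bar u_i-u_i)_+\le\lambda_i.\tag{13}
$$

*Step 1.* We show that there is $C_1\ge1$ such that $\lambda_i\ge C_1\eta$ implies

$$
|(R\bar u+\alpha)_i|\le C\eta,\qquad\|x_i\|_\infty\le C\eta,\qquad\text{where }x_i:=\sigma_i+\varepsilon L_i'(\bar u_i).\tag{14}
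$$

The set where $u_i^*$ is at a bound has measure at most $\eta/\lambda_i\le1$, so $\sigma_i^*$ vanishes on a set of measure at least $1$. By (10) and (11), $(-1)^q(\sigma_i^*)^{(2q)}$ is within $C\eta$, in $L^1$, of the constant $(R\bar u+\alpha)_i$. Hence $\sigma_i^*$ is uniformly within $C\eta$ of a polynomial whose derivative of order $2q$ is $(-1)^q(R\bar u+\alpha)_i$. The Remez inequality gives the first estimate in (14), and also $\|\sigma_i^*\|_\infty\le C\eta$.

Next, $(-1)^q(\sigma-\sigma^*)^{(2q)}=Rw^{(q)}+O(\eta)$. Integrating $2q$ times, we find a polynomial $P$ of degree less than $2q$ with $\|\sigma_i-P\|_\infty\le C_2\eta$. Since $\|P'\|_\infty\le C\|P\|_\infty$, we have $|P|\ge\frac12\|P\|_\infty$ on an interval whose length depends only on $q$.

Suppose that $\|P\|_\infty\ge2(C_2+1)\eta$. On that interval $\sigma_i$ has constant sign and $|\sigma_i|\ge\eta$. By (5), $u_i$ stays there within $\varepsilon/\eta\le\eta$ of one fixed bound. So $u_i-\bar u_i$ has constant sign and modulus at least $(C_1-1)\eta$, which contradicts (12) if $C_1$ is large. Thus $\|\sigma_i\|_\infty\le C\eta$. As $\varepsilon|L_i'(\bar u_i)|\le\varepsilon/\lambda_i\le\eta$, (14) is proved.

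*Step 2.* Set $r_i=4^{-i}$ and $\Lambda=1+\log^+(1/\eta)$. We prove by induction on $i$ that

$$
\int_{|t|<r_i}|u_i-\bar u_i|\le C\eta\Lambda^{i-1},\tag{15}
$$

which gives (i). If $\lambda_i<C_1\eta$, this follows from (13). Otherwise all indices in $N=\{i,\dots,m\}$ belong to $K$ and satisfy (14). Let $g=\sum_{j<i}|u_j-\bar u_j|$ on $(-r_{i-1},r_{i-1})$, and $g=0$ elsewhere. On this interval,

$$
(-1)^qx_N^{(2q)}=R_{NN}(u-\bar u)_N+e,\qquad|e|\le C(\eta+g).
$$

Let $Mg$ be the Hardy–Littlewood maximal function of $g$. For $|t|<2r_i$, put $\hat\eta(t)=C_3(\eta+Mg(t))$, with $C_3$ large. If $\hat\eta(t)\le\delta\lambda_i$, Lemma 1 applies to $x_N$ on $(t-r_i,t+r_i)$, with $\lambda=\lambda_i$, and yields

$$
|x_N(t)|\le\hat\eta(t)\,\varepsilon/(\delta\lambda_i^2).\tag{16}
$$

By (4), $(\bar u_i-u_i)_+\le\lambda_i^2|x_i|/\varepsilon$, so that

$$
(\bar u_i-u_i(t))_+\le\hat\eta(t)/\delta.\tag{17}
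$$

If $\hat\eta(t)>\delta\lambda_i$, (17) holds as well, since its left-hand side is at most $\lambda_i$.

The function $g$ is bounded by a constant, so the weak type $(1,1)$ inequality, integrated over the levels above $\eta$, gives $\int_{-1}^1Mg\le2\eta+C\Lambda\|g\|_1$. Moreover $g=0$ if $i=1$, and $\|g\|_1\le C\eta\Lambda^{i-2}$ if $i>1$. Insert (17) in (13), with $\chi$ supported in $(-2r_i,2r_i)$ and equal to $1$ on $(-r_i,r_i)$. This proves (15).

*Step 3.* For (ii) we may assume that $\lambda/\eta$ is large, since otherwise the boundedness of $U$ suffices. Then (16) holds for $i=1$ and $t=0$, with $\hat\eta(0)=C_3\eta$. Strong convexity of $L$ gives $|u(0)-\bar u|\le C|x(0)|/\varepsilon\le C\eta/\lambda^2$. ■

## 3 Extension to nonlinear problems

### 3.1 Setting and assumptions

We return to (P). Time dependent data are included by treating time as a state variable. The basic assumptions are those of [5], without (2).

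(A1) The functions $\ell$ and $\Phi$ are of class $C^2$, and $\ell$ is convex in $u$.

(A2) The mappings $A$ and $B$ are of class $C^2$, $A$ grows at most linearly, and $B$ is bounded.

(A3) Problem (P) has a unique solution $u^*$.

We use the following standard consequences of (A1)–(A2), see [5, Proposition 3 and Lemma 2]. The states are uniformly bounded, weak convergence in $U_{ad}$ implies uniform convergence of the states, and $F$ is weakly sequentially lower semicontinuous. The solutions $z_u$ of (1) are then uniformly bounded and uniformly Lipschitz, and $F'(u)v=\int_0^TH_u(z_u,u)\cdot v$.

For functions $f,g$ of $z$, let $X_f=(f_p,-f_y)$ and $\{f,g\}=Dg\,X_f$. Along a solution of (1), $\frac d{dt}g(z)=\{H,g\}$.

**Definition 1** *A Lebesgue point $\bar t\in(0,T)$ of $u^*$ has order $q\ge1$ if $\{1,\dots,m\}$ can be split into sets $I\ne\emptyset$ and $J$ so that the following holds in a neighbourhood of $\bar z=z^*(\bar t)$.*

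(a) *We have $H(z,u)=H^J(z,u_J)+\sum_{i\in I}h_i(z)u_i$, and $u_J^*(\bar t)$ is a nondegenerate minimizer of $H^J(\bar z,\cdot)$. This means that the derivatives with respect to the components at a bound are nonzero, and that the Hessian with respect to the other components is positive definite.*

(b) *Set $h_0(z)=\min_{u_J}H^J(z,u_J)$, the minimum being taken within the bounds. For $i\in I$, set $\xi_i^0=h_i$ and $\xi_i^{k+1}=\{h_0,\xi_i^k\}$. Then $\xi_i^k$ is of class $C^2$ for $k\le2q-1$, and*

$$
\{h_j,\xi_i^k\}\equiv0,\qquad i,j\in I,\quad0\le k\le2q-2.\tag{18}
$$

(c) *Set $R_{ij}(z)=(-1)^q\{h_j,\xi_i^{2q-1}\}(z)$ and $K=\{i\in I;\ a_i<u_i^*(\bar t)<b_i\}$. Then $R_{KK}(\bar z)$ is positive definite, or $K$ is empty.*

The set $J$, which may be empty, collects the controls determined by the Hamiltonian. Conditions (b) and (c) are the classical notion of intrinsic order (Lewis [9]) and the strict form of the generalized Legendre–Clebsch necessary condition (Kelley et al. [8]). The smoothness required in (b) is automatic for $C^\infty$ data. Our substitute for (2) is the following.

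(A4) For almost every $t$, at least one of the following holds: $H(z^*(t),\cdot)$ has a unique minimizer over $U$; $u^*(t)$ is a vertex of $U$; $t$ has a finite order, which may depend on $t$.

**Remark 1** *Condition (2) implies (A4). Indeed, replace $u^*$ by $v\in U$ on $[t,t+s]$, where $t$ is a Lebesgue point, divide (2) by $s$, and let $s\downarrow0$. This gives $H(z^*(t),v)-H(z^*(t),u^*(t))\ge\beta|v-u^*(t)|^2$.*

**Remark 2** *Let $m=1$, let $\ell$ be affine in $u$, and let the data be of class $C^3$. For $q=1$, (18) is automatic. So (A4) holds as soon as $\{h_1,\{h_0,h_1\}\}(z^*(t))<0$ almost everywhere on $\{a<u^*<b\}$.*

### 3.2 Convergence of the penalized problems

**Theorem 1** *Assume (A1)–(A3).*

(i) *For $\varepsilon\in(0,1]$, problem $(P_\varepsilon)$ has a solution. Every solution $u_\varepsilon$ is of class $C^1$ and satisfies $\operatorname{dist}(u_\varepsilon(t),\partial U)\ge c\varepsilon$, with $c>0$ independent of $\varepsilon$ and $t$.*

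(ii) *As $\varepsilon\downarrow0$, $F_\varepsilon(u_\varepsilon)\to F(u^*)$, $u_\varepsilon\rightharpoonup u^*$ in $L^2$, and the associated pairs $z_\varepsilon=(y_\varepsilon,p_\varepsilon)$ converge uniformly to $z^*$.*

(iii) *We have $u_\varepsilon(t)\to u^*(t)$ at every Lebesgue point of $u^*$ where the Hamiltonian has a unique minimizer, and at every point of finite order for which $K=I$.*

(iv) *If (A4) holds, then $u_\varepsilon\to u^*$ in $L^s$ for all $s\in[1,\infty)$.*

**Proof.** (i) The integral of $L$ is convex, bounded below and, by Fatou's lemma, lower semicontinuous. So $F_\varepsilon$ is weakly sequentially lower semicontinuous and attains its minimum on $U_{ad}$. A minimizer is interior almost everywhere. Variations supported on the sets $\{\operatorname{dist}(u_\varepsilon,\partial U)\ge1/k\}$ give

$$
H_u(z_\varepsilon,u_\varepsilon)+\varepsilon\nabla L(u_\varepsilon)=0\quad\text{a.e.}\tag{19}
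$$

The distance estimate follows because $H_u$ is bounded. As $H+\varepsilon L$ is strongly convex in $u$, (19) defines $u_\varepsilon$ as a $C^1$ function of $z_\varepsilon$. Hence $z_\varepsilon$ and $u_\varepsilon$ are of class $C^1$.

(ii) Comparison with $(1-\varepsilon)u^*+\varepsilon(a+b)/2$ gives

$$
F(u_\varepsilon)-C\varepsilon\le F_\varepsilon(u_\varepsilon)\le F(u^*)+C\varepsilon(1+|\log\varepsilon|).
$$

So $F(u_\varepsilon)$ and $F_\varepsilon(u_\varepsilon)$ tend to $F(u^*)$. By (A3), $u_\varepsilon\rightharpoonup u^*$, and $y_\varepsilon\to y^*$ uniformly.

The costates need an argument, since $\ell_y$ is not affine in $u$. Consider the nonnegative function

$$
\Gamma_\varepsilon(t,y)=\ell(y,u_\varepsilon(t))-\ell(y,u^*(t))-\ell_u(y,u^*(t))\cdot(u_\varepsilon(t)-u^*(t)).
$$

The convergences just obtained imply $\int_0^T\Gamma_\varepsilon(t,y^*(t))\,dt\to0$. On bounded sets, $\nabla_y\Gamma_\varepsilon(t,\cdot)$ has a modulus of continuity $\mu$ independent of $t$ and $\varepsilon$. A step of length $\rho\le1$ against the gradient shows that $|\nabla_y\Gamma_\varepsilon|\le\Gamma_\varepsilon/\rho+\mu(\rho)$ at $(t,y^*(t))$. Thus $\nabla_y\Gamma_\varepsilon(\cdot,y^*)\to0$ in $L^1$, and so $\ell_y(y_\varepsilon,u_\varepsilon)\rightharpoonup\ell_y(y^*,u^*)$. We can now pass to the limit in the costate equation: every uniform limit point of the relatively compact family $(p_\varepsilon)$ equals $p^*$.

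(iii) At a Lebesgue point, $u^*(t)$ minimizes $H(z^*(t),\cdot)$. By (ii) and (19), so does every limit point of $u_\varepsilon(t)$. This settles the case of a unique minimizer.

Let $\bar t$ have order $q$. We first eliminate $u_J$. For $z$ near $\bar z$ and small $\varepsilon\ge0$, the minimizer $\Upsilon_\varepsilon(z)$ of $H^J(z,\cdot)+\varepsilon\sum_{j\in J}L_j$ is close to $u_J^*(\bar t)$. By (5) and nondegeneracy, the components that are at a bound in $u_J^*(\bar t)$ are within $O(\varepsilon)$ of it. The others satisfy $H^J_{u_j}=O(\varepsilon)$. The implicit function theorem shows that $\Upsilon_0$ is $C^1$ and that $\Upsilon_\varepsilon=\Upsilon_0+O(\varepsilon)$ uniformly near $\bar z$. Also $Dh_0(z)=H^J_z(z,\Upsilon_0(z))$, so $h_0$ is $C^2$. Therefore, near $\bar t$, $u_{\varepsilon,J}\to u_J^*$ uniformly and

$$
\dot z_\varepsilon=X_{h_0}(z_\varepsilon)+\sum_{i\in I}u_{\varepsilon,i}X_{h_i}(z_\varepsilon)+O(\varepsilon).
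$$

Write $\xi^k=(\xi_i^k)_{i\in I}$. By (18),

$$
\begin{aligned}
\tfrac d{dt}\xi^k(z_\varepsilon)&=\xi^{k+1}(z_\varepsilon)+O(\varepsilon),\qquad k\le2q-2,\\
\tfrac d{dt}\xi^{2q-1}(z_\varepsilon)&=\xi^{2q}(z_\varepsilon)+(-1)^qR(z_\varepsilon)u_{\varepsilon,I}+O(\varepsilon).
\end{aligned}\tag{20}
$$

The pair $(z^*,u^*)$ satisfies the same equations without remainders. The functions $\xi^{2q}$ and $R$ are $C^1$.

To remove the remainders, define $\tilde\sigma$ by
$$
\tilde\sigma^{(2q)}=\xi^{2q}(z_\varepsilon)+(-1)^qR(z_\varepsilon)u_{\varepsilon,I},\qquad\tilde\sigma^{(k)}(\bar t)=\xi^k(z_\varepsilon(\bar t)),\quad k<2q,
$$
and define $\tilde u$ by $\tilde\sigma_i+\varepsilon L_i'(\tilde u_i)=0$, $i\in I$. For small $r$ and $|t-\bar t|\le r$, (20) gives $|\tilde\sigma-\xi^0(z_\varepsilon)|\le C\varepsilon r$. By (19) and strong convexity of $L$, $|\tilde u-u_{\varepsilon,I}|\le Cr$ there.

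We apply Proposition 1, in dimension $|I|$, to the functions $r^{-2q}\tilde\sigma$, $r^{-2q}\xi^0(z^*)$, $\tilde u$ and $u_I^*$, evaluated at $\bar t+rs$, $|s|<1$. The penalty parameter is $\varepsilon r^{-2q}$, and we take $R=R(\bar z)$, $\alpha=(-1)^q\xi^{2q}(\bar z)$, $\bar u=u_I^*(\bar t)$ and

$$
\eta=\eta_r:=C'r+\int_{-1}^1|u^*(\bar t+rs)-u^*(\bar t)|\,ds,
$$

with $C'$ large and independent of $r$. Fix $r$. Condition (9) is clear. Condition (10) holds for small $\varepsilon$, since $|z_\varepsilon-\bar z|\le Cr+o(1)$. So does (11), since by weak convergence the $q$-fold primitive of $(u_\varepsilon-u^*)(\bar t+r\,\cdot)$ tends to zero uniformly.

If $K=I$, Proposition 1(ii) gives $\limsup_{\varepsilon\downarrow0}|u_\varepsilon(\bar t)-u^*(\bar t)|\le C\eta_r$, with $C$ depending on $\bar t$ but not on $r$. Since $\eta_r\to0$ as $r\downarrow0$, (iii) follows. For any $K$, Proposition 1(i) gives

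$$
\lim_{\rho\downarrow0}\ \limsup_{\varepsilon\downarrow0}\ \frac1\rho\int_{|t-\bar t|<\rho}|u_\varepsilon(t)-u^*(t)|\,dt=0.\tag{21}
$$

(iv) Let $\zeta$ be a weak* limit point of $|u_\varepsilon-u^*|$ in $L^\infty$. It vanishes almost everywhere on the set where the minimizer is unique, by (iii) and dominated convergence. On the set where $u^*$ is a vertex, the sign of $u_{\varepsilon,i}-u_i^*$ does not depend on $\varepsilon$, so weak convergence gives $\zeta=0$. By (21), $\zeta$ also vanishes at each of its Lebesgue points that has finite order. By (A4), $\zeta=0$. This is convergence in $L^1$, hence in $L^s$, since $U$ is bounded. ■

**Remark 3** *In [5] the penalized problem is restricted to an $L^2$ ball around $u^*$. Under (A4) this restriction does not change its solutions for small $\varepsilon$, by (iv). If (A3) is dropped, the proof applies to any weakly convergent sequence $u_{\varepsilon_k}$ with $\varepsilon_k\downarrow0$. Its limit solves (P), and the convergence is strong if that limit satisfies (A4).*

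### 3.3 Error estimates

For a variation $v$, let $w_0=v$ and $w_l(t)=\int_0^tw_{l-1}$, and set

$$
\|v\|_{-q}^2=\|w_q\|_2^2+\sum_{l=1}^q|w_l(T)|^2 .
$$

Integration by parts gives $|\int_0^Tv\cdot g|\le C\|v\|_{-q}\|g\|_{H^q}$. We now make two assumptions, for a fixed $q\ge1$.

(B1) The cost $\ell$ is affine in $u$, so that $H=h_0+\sum_iu_ih_i$. With $I=\{1,\dots,m\}$, condition (b) of Definition 1 holds on $\mathbb R^{2n}$. There is $\kappa$ such that, for almost every $t$, the submatrix of $R(z^*(t))$ indexed by $\{i;\ a_i<u_i^*(t)<b_i\}$ is empty or $\kappa$-coercive.

(B2) There is $\beta>0$ such that $F(u)-F(u^*)\ge\beta\|u-u^*\|_{-q}^2$ for $u\in U_{ad}$ near $u^*$ in $L^2$.

Clearly (B1) implies (A4). For $q=1$, (B2) is the usual growth condition for bang-singular extremals, for which Aronna et al. [2] give second order sufficient conditions when the control is scalar. The next lemma iterates the transformation of Goh [7].

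**Lemma 2** *Assume (A1)–(A3) and (B1). For all $u\in U_{ad}$, with $v=u-u^*$,*

$$
|z_u(t)-z^*(t)|\le C\Big(\|v\|_{-q}+\sum_{l=1}^q|w_l(t)|\Big),\qquad|F(u)-F(u^*)-F'(u^*)v|\le C\|v\|_{-q}^2.\tag{22}
$$

**Proof.** The Jacobi identity gives $\{\xi_j^{l+1},\xi_i^k\}=\{h_0,\{\xi_j^l,\xi_i^k\}\}-\{\xi_j^l,\xi_i^{k+1}\}$. By (18) and induction on $l$,

$$
\{\xi_j^l,\xi_i^k\}=0\quad\text{whenever }k+l\le2q-2.\tag{23}
$$

For $\theta\in[0,1]$, let $z=z_{u^*+\theta v}$ and $Z=\partial z/\partial\theta$. Let $V_l(t)$ be the matrix with columns $X_{\xi_j^l}(z(t))$, and let $\mathcal A(t)=D_zX_H$ along this trajectory. Then

$$
\dot Z=\mathcal AZ+V_0v,\qquad Z_y(0)=0,\qquad Z_p(T)=\Phi''(y(T))Z_y(T).
$$

The identity $DX_g\,X_f-DX_f\,X_g=X_{\{f,g\}}$ and (18) give $\dot V_l=\mathcal AV_l+V_{l+1}$ for $l<q$. Consequently

$$
\tilde Z:=Z-\sum_{l=0}^{q-1}(-1)^lV_lw_{l+1}\quad\text{satisfies}\quad\frac d{dt}\tilde Z=\mathcal A\tilde Z+(-1)^qV_qw_q .
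$$

Moreover $\tilde Z_y(0)=0$ and $|\tilde Z_p(T)|\le C(|\tilde Z_y(T)|+\|v\|_{-q})$. The equation for $\tilde Z_y$ does not involve $\tilde Z_p$. Gronwall's lemma, forward for $\tilde Z_y$ and then backward for $\tilde Z_p$, gives $\|\tilde Z\|_\infty\le C\|v\|_{-q}$. Integration in $\theta$ proves the first estimate.

For $k\le q$, the $k$-th time derivative of the switching function $h_i(z)$ is $\xi_i^k(z)$, and

$$
\frac{\partial}{\partial\theta}\xi_i^k(z)=D\xi_i^k\,\tilde Z+\sum_{l=0}^{q-1}\sum_{j=1}^m(-1)^l\{\xi_j^l,\xi_i^k\}\,w_{l+1,j}.
$$

By (23), a term of the sum can be nonzero only if $k=q$ and $l=q-1$. So the right-hand side is $O(\|v\|_{-q})$ in $L^2$. Hence $\|h_i(z_{u^*+\theta v})-h_i(z^*)\|_{H^q}\le C\|v\|_{-q}$, and $|(F'(u^*+\theta v)-F'(u^*))v|\le C\|v\|_{-q}^2$. The second estimate follows. ■

Define $\omega(r)=\sup_{0<s\le\min(r,T)}\int_0^{T-s}|u^*(t+s)-u^*(t)|\,dt$.

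**Theorem 2** *Assume (A1)–(A3), (B1) and (B2). There exist $C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$,*

$$
F(u_\varepsilon)-F(u^*)\le C\varepsilon,\qquad\|u_\varepsilon-u^*\|_{-q}+|p_\varepsilon(0)-p^*(0)|\le C\sqrt\varepsilon,\tag{24}
$$

*and, for all $r\in(0,\frac12]$,*

$$
\|u_\varepsilon-u^*\|_1\le C|\log r|^{m-1}\big(r+\omega(r)+\sqrt\varepsilon\,r^{-q}\big).\tag{25}
$$

*In particular, if $\omega(r)=O(r^\gamma)$ with $0<\gamma\le1$, then*
$$
\|u_\varepsilon-u^*\|_1=O\big(\varepsilon^{\gamma/(2q+2\gamma)}|\log\varepsilon|^{m-1}\big).
$$
*If $u^*$ has bounded variation, this holds with $\gamma=1$.*

**Proof.** *Step 1.* Let $v=u_\varepsilon-u^*$ and $\Delta=F(u_\varepsilon)-F(u^*)$. For $\theta\in(0,1)$, the distance from $u^*+\theta v$ to each bound is at least $\theta$ times that of $u_\varepsilon$. So $F_\varepsilon(u_\varepsilon)\le F_\varepsilon(u^*+\theta v)$ implies

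$$
\Delta\le F(u^*+\theta v)-F(u^*)+2mT\varepsilon|\log\theta|.\tag{26}
$$

By Theorem 1(iv), (B2) applies to $u_\varepsilon$ for small $\varepsilon$, so $\beta\|v\|_{-q}^2\le\Delta$. Using (22) twice, we get $F'(u^*)v\le C\Delta$ and then $F(u^*+\theta v)-F(u^*)\le C\theta\Delta$. Fix $\theta$ with $C\theta\le\frac12$. Then (26) gives $\Delta\le C\varepsilon$. With (B2) and (22) we obtain (24), and also

$$
\|w_q\|_2\le C\sqrt\varepsilon,\qquad|z_\varepsilon(t)-z^*(t)|\le C\Big(\sqrt\varepsilon+\sum_{l=1}^q|w_l(t)|\Big).\tag{27}
$$

*Step 2.* We deduce (25) from (B1) and (27). We may assume $r<T/4$. Since $J$ is empty, (20) holds on $[0,T]$ without remainders. For almost every $t\in(r,T-r)$, we apply Proposition 1 to $r^{-2q}\xi^0(z_\varepsilon)$, $r^{-2q}\xi^0(z^*)$, $u_\varepsilon$ and $u^*$, evaluated at $t+rs$. We take the penalty parameter $\varepsilon r^{-2q}$ and
$$
\bar u=u^*(t),\quad R=R(z^*(t)),\quad\alpha=(-1)^q\xi^{2q}(z^*(t)),\quad w(s)=r^{-q}w_q(t+rs).
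$$
Conditions (9)–(11) hold with

$$
\eta(t)=C\big(r+|z_\varepsilon(t)-z^*(t)|\big)+\int_{-1}^1|u^*(t+rs)-u^*(t)|\,ds+r^{-q}\big(\sqrt\varepsilon+\|w_q(t+r\,\cdot)\|_{L^2(-1,1)}\big),
$$

where $C\ge1$. As $\eta(t)\ge r$, we get, with a constant independent of $t$,

$$
\int_{|s|<4^{-m}}|v(t+rs)|\,ds\le C|\log r|^{m-1}\eta(t).\tag{28}
$$

The interpolation inequality for intermediate derivatives of $w_q$ gives
$$
\sum_{l=1}^q\|w_l\|_2\le C\|w_1\|_2\le C\big(r\|v\|_2+r^{1-q}\|w_q\|_2\big).
$$
With (27), Fubini's theorem and the Cauchy–Schwarz inequality, this yields

$$
\int_r^{T-r}\eta(t)\,dt\le C\big(r+\omega(r)+\sqrt\varepsilon\,r^{-q}\big).
$$

The integral over $(r,T-r)$ of the left-hand side of (28) is at least $2\cdot4^{-m}\int_{2r}^{T-2r}|v|$. The two remaining end intervals contribute $O(r)$ to $\|v\|_1$. This proves (25). The last assertions follow by taking $r=\varepsilon^{1/(2q+2\gamma)}$. ■

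## 4 Some applications and examples

### 4.1 Tracking without control cost

For linear quadratic problems with a well defined relative degree, no assumption on the solution remains.

**Corollary 1** *Let $\dot y=Ay+Bu$, $\ell=\frac12|Sy-\tau(t)|^2$ and $\Phi=0$, with constant matrices $A,B,S$ and $\tau\in C^{q+1}$. Assume that $SA^kB=0$ for $k<q-1$ and that $D=SA^{q-1}B$ is injective. Then (P) has a unique solution $u^*$, $u_\varepsilon\to u^*$ in $L^2$, and (25) holds.*

**Proof.** We have $\xi^k=(-1)^k(A^kB)^Tp$ for $k<q$. For $0\le j<q$, the function $\xi^{q+j}$ equals $(-1)^qD^T(SA^jy-\tau^{(j)})$ plus a linear function of $p$ and of the $SA^ly-\tau^{(l)}$, $l<j$. So (B1) holds, with $R=D^TD$.

Let $u^*$ be a solution, $u\in U_{ad}$ and $v=u-u^*$. Then

$$
y_u-y^*=\sum_{l=1}^qA^{l-1}Bw_l+\zeta,\qquad\dot\zeta=A\zeta+A^qBw_q,\quad\zeta(0)=0,
$$

and $S(y_u-y^*)=Dw_q+S\zeta$. Gronwall's lemma and the costate equation give
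$$
\|w_q\|_2+\|\zeta\|_\infty+\|p_u-p^*\|_\infty\le C\|S(y_u-y^*)\|_2 .
$$
Since $F(u)-F(u^*)\ge\frac12\|S(y_u-y^*)\|_2^2$, the solution is unique and Theorem 1 applies. Convexity of $F$ and (26) with $\theta=\frac12$ give $F(u_\varepsilon)-F(u^*)\le C\varepsilon$. Thus (27) holds, and Step 2 of the proof of Theorem 2 gives (25). ■

With $S$ the identity and $B$ injective, this is the autonomous case of the linear quadratic problem of [5], with zero weight on the control. With $\ddot y=u$ and $\ell=y^2/2$, it is Fuller's problem [15] with a free final state, and $q=2$.

### 4.2 Optimality of the exponent

**Proposition 2** *For each $q\ge1$ there is a problem with $m=1$, satisfying the assumptions of Theorem 2, whose solution is of class $C^1$ and for which*
$$
\limsup_{\varepsilon\downarrow0}\varepsilon^{-\nu}\|u_\varepsilon-u^*\|_1=+\infty\qquad\text{for all }\nu>1/(2q+2).
$$

**Proof.** Let $T=1$ and $U=[0,1]$. Take $\varphi\in C_c^\infty(0,\frac12)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[\frac18,\frac38]$. For $j\ge1$, divide $[2^{-j},2^{1-j}]$ into cells of length $d_j=2^{-j^2}$, and set $\mu_j=2^{-j}d_j$. On the cell starting at $t_0$, let $f(t)=\mu_j\varphi((t-t_0)/d_j)$. Set $f=0$ outside $(0,1]$. Then $f$ is of class $C^1$ and $0\le f\le\frac14$.

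Let $\tau$ be the $q$-fold primitive of $f$ starting from $0$. Consider $y^{(q)}=u$ with zero initial data, and

$$
F(u)=\frac12\int_0^1(y-\tau)^2dt+\frac12\sum_{k<q}\big(y^{(k)}(1)-\tau^{(k)}(1)\big)^2=\frac12\|u-f\|_{-q}^2 .
$$

Then $u^*=f$ and (B2) holds. The computation in Corollary 1 gives (B1), and the switching function $\sigma_\varepsilon$ of $u_\varepsilon$ satisfies $(-1)^q\sigma_\varepsilon^{(2q)}=u_\varepsilon-f$.

Take $\varepsilon=\varepsilon_j:=\mu_j^2d_j^{2q}$ and a cell $Q$ of the $j$-th family. We claim that $\int_Q|u_\varepsilon-f|\ge c\mu_jd_j$, with $c$ independent of $j$ and $Q$. We may assume that this integral is at most $\mu_jd_j/16$. Then $|u_\varepsilon-\mu_j|\le\mu_j/2$ on a subset of $Q$ of measure at least $d_j/8$, and there $|\sigma_\varepsilon|\le2\varepsilon/\mu_j$.

On $Q$, $\sigma_\varepsilon$ is within $\mu_jd_j^{2q}=\varepsilon/\mu_j$ of a polynomial of degree less than $2q$. By the Remez inequality, $|\sigma_\varepsilon|\le C\varepsilon/\mu_j$ on all of $Q$. Hence $u_\varepsilon\ge c\mu_j$ on $Q$. Since $f=0$ on the right half of $Q$, the claim follows.

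Summing over the cells gives $\|u_{\varepsilon_j}-u^*\|_1\ge c\,4^{-j}d_j$, whereas $\varepsilon_j=4^{-j}d_j^{2q+2}$. As $d_j=2^{-j^2}$, the result follows. ■

**Remark 4** *The target in this example is only of class $C^{q+1}$. We do not claim that the exponent is optimal for $C^\infty$ data, nor that the logarithms in (25) are needed when $m>1$.*

### 4.3 A problem with persistent oscillations

Let $T=1$, $U=[-1,1]\times[0,1]$, $y(0)=0\in\mathbb R^3$, and

$$
\dot y_1=u_1,\quad\dot y_2=y_1,\quad\dot y_3=u_2,\qquad F(u)=\int_0^1\big(y_2^2+3t^4y_2y_3u_1\big)dt+|y(1)|^2 .
$$

**Proposition 3** *This problem satisfies (A1)–(A3), with $u^*=0$, and (B2) with $q=2$. Nevertheless $\liminf_{\varepsilon\downarrow0}\|u_\varepsilon\|_2>0$. Hence no sequence $u_{\varepsilon_k}$ with $\varepsilon_k\downarrow0$ converges in $L^1$.*

**Proof.** Set $d(u)=\|3t^4u_1\|_2\le1$. Since $0\le y_3\le y_3(1)$, the cubic term is bounded in modulus by $d(u)\|y_2\|_2\,y_3(1)$. So

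$$
F(u)\ge\big(1-\tfrac12d(u)\big)\big(\|y_2\|_2^2+|y(1)|^2\big).
$$

As $y_3(1)=\|u_2\|_1$, this proves (A3) and (B2). Next, $L(u)\ge-\log u_2$, and Jensen's inequality gives $\int_0^1L(u)\ge-\log y_3(1)$. Minimizing over the value of $y_3(1)$, we get

$$
F_\varepsilon(u)\ge m_\varepsilon+\frac\varepsilon2\log\big(1-\tfrac12d(u)\big),\qquad m_\varepsilon:=\frac\varepsilon2-\frac\varepsilon2\log\frac\varepsilon2.\tag{29}
$$

Now take $\chi\in C_c^\infty(0,1)$ with $|\chi|\le\frac14$, and let $\hat u$ be the control given by

$$
\hat u_2=\sqrt{\varepsilon/2},\qquad\hat u_1=\ddot y_2,\qquad y_2(t)=-\sqrt\varepsilon\,\chi(t)\cos(\varepsilon^{-1/4}t).
$$

Then $\hat u_1=\chi\cos(\varepsilon^{-1/4}t)+O(\varepsilon^{1/4})$. Since $-\log(1-s^2)\le s^2+s^4$ for $|s|\le\frac12$,

$$
F_\varepsilon(\hat u)\le m_\varepsilon+\varepsilon\int_0^1\Big[\frac{\chi^2}2\Big(2-\frac{3t^5}{\sqrt2}\Big)+\chi^4\Big]dt+o(\varepsilon).
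$$

Because $3/\sqrt2>2$, the integral is negative for a small nonzero $\chi$ supported near $t=1$. Thus $F_\varepsilon(u_\varepsilon)\le m_\varepsilon-c\varepsilon$ for small $\varepsilon$. By (29), $d(u_\varepsilon)$ stays away from zero, and so does $\|u_\varepsilon\|_2$. Since $u_\varepsilon\rightharpoonup0$ by Theorem 1(ii), no sequence converges strongly. ■

In this example, with $I=\{1,2\}$ and $q=2$, the brackets in (18) all vanish along the optimal trajectory, where $K=\{1\}$ and $R_{11}=2$. They do not all vanish near it: for instance $\{h_1,\xi_1^1\}=6t^4y_3$. So in Theorems 1 and 2 it is not enough to require (18) along the optimal trajectory.
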